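# The Rank Needed to Keep a Compressed Matrix Approximation Nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data matrices are often entrywise nonnegative, while their low-rank approximations usually are not. Drineas, Kannan and Mahoney showed that any $m\times n$ matrix $A$ has a decomposition $CUR$, of rank $O(1/\epsilon^2)$ and computable in two passes, with $\|A-CUR\|_2\le\epsilon\|A\|_F$. We ask what rank is needed if $A$ is nonnegative and its approximation must be nonnegative too, the factors being allowed to have any signs.

Let $\rho(s,\epsilon)$ be the worst-case rank needed for error $\epsilon\|A\|_2$ when the stable rank $\|A\|_F^2/\|A\|_2^2$ is at most $s$. Without the sign constraint, rank $s/\epsilon^2$ suffices. With it, we prove that

$$
s^{\Omega\left(1/(\sqrt{\epsilon}\,\log(1/\epsilon))\right)}\;\le\;\rho(s,\epsilon)\;\le\;(2s)^{O(1/\sqrt{\epsilon})}.
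$$

The upper bound holds for all $s\ge1$ and $0<\epsilon<1$, and the lower bound for sufficiently small $\epsilon$ and all $s\ge\epsilon^{-1/4}$. For error $\epsilon\|A\|_F$, the worst-case rank lies between $2^{\Omega(\epsilon^{-4/9})}$ and $2^{O(\epsilon^{-1/2})}$. The latter bound is attained by a randomized algorithm that makes two passes and, for fixed accuracy and failure probability, uses $O(m+n)$ additional time and space. Its output cannot in general have the form $CUR$: there are $n\times n$ zero-one matrices for which a nonnegative product $CUR$ with error below $\|A\|_F/16$ needs more than $n/8$ rows or columns.

## 1 Introduction

We study succinct approximations to large matrices whose entries are counts, ratings, edge weights or probabilities. The decomposition of Drineas, Kannan and Mahoney [4] replaces a matrix $A$ by a product $CUR$, where $C$ and $R$ consist of a few rescaled columns and rows of $A$. If $A$ is nonnegative then so are $C$ and $R$. However, $U$ acts like a pseudoinverse, and $CUR$ may have negative entries. It then cannot be read as a weighted graph or a table of probabilities. Replacing the negative entries by zero need not preserve the low rank.

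It is natural to ask whether a guarantee like that of [4], which is independent of $m$ and $n$, can be met by a nonnegative matrix, and at what cost in rank. Write $\mathrm{sr}(A)=\|A\|_F^2/\|A\|_2^2$ for the stable rank. Given a nonzero $A\ge0$, a number $s$ with $1\le s\le \mathrm{sr}(A)$, and $0<\epsilon<1$, we construct a matrix $B$ such that:

1. $B$ is a sum of entrywise squares, and hence is nonnegative,
2. $\|A-B\|_2\le\epsilon\|A\|_F/\sqrt s$,
3. $\mathrm{rank}(B)\le(2s)^{O(1/\sqrt\epsilon)}$, and
4. $B$ is computed, with high probability, from a $CUR$ decomposition of $A$, with no further pass over the data.

The choice $s=1$ gives the error $\epsilon\|A\|_F$ of [4], and the choice $s=\mathrm{sr}(A)$ gives the relative error $\epsilon\|A\|_2$.

Our second result is that the exponent $1/\sqrt\epsilon$ is correct up to a factor $O(\log(1/\epsilon))$ when $\epsilon$ is small and $s\ge\epsilon^{-1/4}$. Thus at fixed accuracy the required rank is polynomial in the stable rank, but the degree of the polynomial is unbounded as $\epsilon\to0$. For error $\epsilon\|A\|_F$ our bounds are further apart. Figure 1 summarizes the results.

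| Approximation | Error | Sufficient | Necessary in the worst case |
|---|---|---|---|
| nonnegative | $\epsilon\Vert A\Vert_2$, with $\mathrm{sr}(A)\le s$ | rank $(2s)^{O(1/\sqrt\epsilon)}$ | rank $s^{\Omega(1/(\sqrt\epsilon\log(1/\epsilon)))}$, if $s\ge\epsilon^{-1/4}$ |
| nonnegative | $\epsilon\Vert A\Vert_F$ | rank $2^{O(\epsilon^{-1/2})}$ | rank $2^{\Omega(\epsilon^{-4/9})}$ |
| nonnegative, of the form $CUR$ | $\epsilon\Vert A\Vert_F$ | all rows and columns | more than $n/8$ rows or columns |

*Figure 1: Summary of the bounds, for $A\ge0$ and sufficiently small $\epsilon$.*

Later work has much improved the sampling bounds of [4]; see, e.g., [14, 2]. That work does not constrain the signs of the approximation. Song and Ng [16] study the nearest nonnegative matrix of a given rank in the Frobenius norm, using alternating projections. Their constraint is the same as ours, and is weaker than that of nonnegative matrix factorization.

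The closest dimension-free guarantee known to us is the weak regularity lemma of Frieze and Kannan [7]. For a matrix with entries in $[0,1]$, it gives a nonnegative block-constant approximation with $2^{O(1/\epsilon^2)}$ blocks and cut-norm error $\epsilon mn$. Conlon and Fox [3] showed that this many blocks can be necessary. The version with $O(1/\epsilon^2)$ signed terms need not stay in $[0,1]$, as is noted in [5]. Our bound $2^{O(1/\sqrt\epsilon)}$ holds in a stronger norm and for unbounded entries. On the other hand, our $B$ is not block-constant, and its entries may exceed those of $A$.

The proofs borrow several ideas. Lee, Raghavendra and Steurer [10] approximate a density of bounded relative entropy, against a test function, by the square of a polynomial in that function, of degree roughly linear in $1/\epsilon$. Saving a square root in the degree by means of Chebyshev polynomials is classical; Laurent and Slot [9] use it in a related way. We combine these ideas with random product features in the style of Kar and Karnick [8], which remove the dependence on dimension, and with Blackwell's averaging argument [1].

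The lower bound uses the orthogonality relation studied by Frankl and Rödl [6] and a dual polynomial, in the tradition of [13, 15]. It is amplified through parities, as in direct product theorems [11, 17].

Section 2 collects background. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $A\ge0$ if all entries of $A$ are nonnegative, $X_{(i)}$ for the $i$-th row of $X$, $|x|$ for Euclidean length, and $a_+=\max(a,0)$. Let $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$, and let $\|X\|_*$ be the sum of the singular values of $X$. Then

$$
|\langle X,Y\rangle|\le\|X\|_*\|Y\|_2,\qquad \|X\|_*\le\mathrm{rank}(X)\,\|X\|_2. \tag{1}
$$

If $E=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition (SVD), define

$$
S_\tau(E)=\sum_i(\sigma_i-\tau)_+u_iv_i^T.
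$$

By Mirsky's inequality [12], $\|S_\tau(E)\|_F$ is the Frobenius distance from $E$ to the set $\{P:\|P\|_2\le\tau\}$.

### 2.2 Review of the CUR Decomposition

In the Pass-Efficient model one counts sequential passes over the input, and the time and space used in addition to these passes. As in [4], we count real arithmetic operations and charge cubic time for the SVD of a small matrix. A Gaussian sample has unit cost. The following is Theorem 5 of [4] with $k=\lceil4/\beta^2\rceil$ and $\epsilon'=\beta/2$.

**Theorem 1 ([4]).** *Let $0<\beta,\delta<1$. In two passes and $(m+n)\,\mathrm{poly}(1/\beta,1/\delta)$ additional time and space, the LinearTimeCUR algorithm computes $C,U,R$ with $\mathrm{rank}(CUR)\le\lceil4/\beta^2\rceil$ such that, with probability at least $1-\delta$,*

$$\|A-CUR\|_2\le\beta\|A\|_F.$$

If the required sample sizes exceed a dimension of $A$, then $A$ fits in the stated space, and we use $A$ itself in place of $CUR$.

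### 2.3 Review of Fourier Analysis on the Cube

For $f:\{\pm1\}^d\to\mathbb R$ and $S\subseteq\{1,\dots,d\}$, let $\hat f(S)=\mathbf E[f(z)\prod_{a\in S}z_a]$, where $z$ is uniform. Parseval's identity states that $\sum_S\hat f(S)^2=\mathbf E f^2$. The matrix with entries $f(x_1y_1,\dots,x_dy_d)$ has eigenvalues $2^d\hat f(S)$. The conditional expectation of $\prod_{a\in S}z_a$ given $\sum_az_a=t$ is a polynomial in $t$ of degree at most $|S|$.

## 3 The Nonnegative Approximation

### 3.1 The Algorithm

Fix a nonzero $A\ge0$, $1\le s\le\mathrm{sr}(A)$ and $0<\epsilon<1$. We rescale so that

$$
\|A\|_F^2=s,\qquad\text{and hence}\qquad\|A\|_2\le1. \tag{2}
$$

Let $\gamma=\epsilon/4$, let $D$ be the least odd integer with $D\ge(4+\ln s)/\sqrt\gamma$, and set

$$
h=\frac{D-1}{2},\quad M=5^D,\quad \ell=4M^4,\quad \Lambda=2M^2,\quad T=\lceil16\Lambda^2/\gamma^2\rceil .
$$

Define the polynomial

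$$
F(z)=\sum_{j=0}^h\binom{D}{2j+1}z^j(1+z)^{h-j}=\sum_{j=0}^hf_jz^j .
$$

Its coefficients $f_j$ are nonnegative. The multiple-angle formulas give

$$
\sin\theta\,F(-\sin^2\theta)=\sin D\theta,\qquad \sinh\theta\,F(\sinh^2\theta)=\sinh D\theta. \tag{3}
$$

Each round of the algorithm finds a matrix $Z$ that witnesses the current error. It then looks for a nonnegative low-rank matrix $G$ whose inner product with $Z$ is nearly as large as that of $A$, or larger. By (3), $zF(z)^2$ is at least $-1$ on $[-1,0]$ and grows rapidly for $z>0$. Thus $F^2$, applied to the normalized entries of $Z$, emphasizes the positive ones. Random features replace the resulting matrix by one of small rank. The details are in Figure 2.

> **Sample$(Z)$**, for $\|Z\|_*=1$
>
> - Use the SVD to write $Z=XY^T$ with $\|X\|_F=\|Y\|_F=1$. Write $X_{(i)}=\sqrt{p_i}\,x_i$ and $Y_{(j)}=\sqrt{q_j}\,y_j$, where $x_i,y_j$ are unit vectors.
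> - Draw $\ell$ independent copies $\xi_1,\dots,\xi_\ell$ of the random function $\xi(x)=\sum_{j=0}^h\sqrt{f_j}\prod_{a=1}^j(g_a\cdot x)$, where $g_1,\dots,g_h$ are independent standard Gaussian vectors.
> - Let $Q_{ij}=\frac1\ell\sum_{a=1}^{\ell}\xi_a(x_i)\xi_a(y_j)$. Return $G$, where $G_{ij}=\sqrt{p_iq_j}\,Q_{ij}^2$.
>
> **NonnegativeApproximation Algorithm**
>
> - Compute $\tilde A=CUR$ by Theorem 1, with $\beta=\gamma/\sqrt s$ and failure probability $\delta/2$. Set $B_1=0$.
> - For $t=1$ to $T-1$:
>   - Let $W_t=S_{2\gamma}(\tilde A-B_t)$. If $W_t=0$, return $B_t$. Otherwise let $Z_t=W_t/\|W_t\|_*$.
>   - If $\langle\tilde A,Z_t\rangle\le2\gamma$, let $G_t=0$.
>   - Otherwise call Sample$(Z_t)$ until its output $G_t$ satisfies $\langle G_t,Z_t\rangle\ge2$ and $\|G_t\|_F\le\Lambda$. Report failure after $\lceil\log_2(2T/\delta)\rceil$ unsuccessful calls.
>   - Let $B_{t+1}=(tB_t+G_t)/(t+1)$.
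> - Return $B_T$.

*Figure 2: The NonnegativeApproximation Algorithm.*

### 3.2 Analysis of the Implementation and Running Time

Only the first step reads $A$, and $\|A\|_F$ is found during its first pass. Each $G_t$ is the entrywise square of a matrix of rank at most $\ell$. Taking the Kronecker square of each row of the two factors of that matrix gives a factorization of $G_t$ with inner dimension $\ell^2$. Since $1/\gamma\le D^2$, the output $B$ is a sum of entrywise squares with

$$
\mathrm{rank}(B)\le T\ell^2=2^{O(D)}=(2s)^{O(1/\sqrt\epsilon)}. \tag{4}
$$

All $m\times n$ matrices are kept in factored form. For inner dimension $w$, their inner products, Frobenius norms and SVDs cost $(m+n)\,\mathrm{poly}(w)$. The total additional time and space is therefore $(m+n)(2s)^{O(1/\sqrt\epsilon)}\mathrm{poly}(1/\delta)$.

### 3.3 Analysis of the Sampling and Averaging Steps

We need three lemmas. The first quantifies the growth of $F$, the second analyzes one call to Sample, and the third analyzes the averaging.

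**Lemma 1.** *For all $z\in[-1,1]$,*

$$zF(z)^2\ge-1+\frac{52s}{\gamma^2}\,(z-\gamma/2)_+^2 .$$

*Proof:* For $z\le0$ this follows from the first identity in (3), and for $0\le z\le\gamma/2$ it is immediate. Let $z\ge\gamma/2$, and put $u=\sqrt{2z/\gamma}\ge1$ and $a=2+\frac12\ln s$. Since $\operatorname{arcsinh}v\ge0.88v$ on $[0,1]$ and $D\ge2a/\sqrt\gamma$, we have $D\operatorname{arcsinh}\sqrt z\ge au$. Also, $\sinh(2+b)\ge e^b\sinh2$ for $b\ge0$. Hence, by (3),

$$
\sqrt z\,F(z)\ge\sinh(au)\ge e^{a(u-1)}e^{a-2}\sinh2\ge u^2\sqrt s\,\sinh 2,
$$

where the last step uses $e^{u-1}\ge u$ and $a\ge2$. Since $\sinh^22>13$, squaring gives $zF(z)^2\ge52sz^2/\gamma^2$. ∎

**Lemma 2.** *Suppose that $A\ge0$ satisfies (2), that $\|Z\|_*=1$, and that $\langle A,Z\rangle>\gamma$. With probability at least $1/2$, the output $G$ of Sample$(Z)$ satisfies $\langle G,Z\rangle\ge8$ and $\|G\|_F\le\Lambda$.*

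*Proof:* Let $z_{ij}=x_i\cdot y_j\in[-1,1]$, so that $Z_{ij}=\sqrt{p_iq_j}\,z_{ij}$. Both $p$ and $q$ are probability vectors. Using first $A\ge0$, and then (2) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\gamma&<\frac\gamma2\sum_{ij}A_{ij}\sqrt{p_iq_j}+\sum_{ij}A_{ij}\sqrt{p_iq_j}\,(z_{ij}-\gamma/2)_+\\
&\le\frac\gamma2+\sqrt s\,\Big(\sum_{ij}p_iq_j(z_{ij}-\gamma/2)_+^2\Big)^{1/2}.
\end{aligned}
$$

The last sum is thus at least $\gamma^2/(4s)$, and Lemma 1 gives

$$
\sum_{ij}p_iq_j\,z_{ij}F(z_{ij})^2\ge12. \tag{5}
$$

Next we compare $Q_{ij}$ with $F(z_{ij})$. In the expansion of $\xi(x)\xi(y)$, a product of terms of different degrees contains some $g_a$ exactly once, and so has mean zero. Therefore $\mathbf E[\xi(x)\xi(y)]=F(x\cdot y)$.

A standard Gaussian has $L^8$ norm $105^{1/8}<2$, and $F(1)\le(1+\sqrt2)^D$ by (3). So, for a unit vector $x$,

$$
\|\xi(x)\|_{L^8}^2\le\Big(\sum_{j=0}^h\sqrt{f_j}\,2^j\Big)^2\le F(1)\sum_{j=0}^h4^j\le(1+\sqrt2)^D2^D\le M.
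$$

It follows that $\|\xi(x_i)\xi(y_j)\|_{L^4}\le M$. Consequently

$$
\|Q_{ij}\|_{L^4}\le M,\qquad |F(z_{ij})|\le M,\qquad \|Q_{ij}-F(z_{ij})\|_{L^2}\le M/\sqrt\ell ,
$$

and hence $\mathbf E|Q_{ij}^2-F(z_{ij})^2|\le2M^2/\sqrt\ell=1$. By Markov's inequality, applied twice, with probability at least $1/2$ we have both

$$
\sum_{ij}p_iq_j\,|Q_{ij}^2-F(z_{ij})^2|\le4\qquad\text{and}\qquad\|G\|_F^2=\sum_{ij}p_iq_jQ_{ij}^4\le4M^4=\Lambda^2.
$$

Since $\langle G,Z\rangle=\sum_{ij}p_iq_jz_{ij}Q_{ij}^2$, the lemma follows from (5). ∎

Note that $G$ is nonnegative however poorly $Q_{ij}$ approximates $F(z_{ij})$. We therefore need accuracy only on average, which is why $\ell$ does not depend on $m$, on $n$, or on the rank of $Z$.

**Lemma 3.** *Suppose that $A\ge0$ satisfies (2), and that the loop in Figure 2 is run with a matrix $\tilde A$ such that $\|A-\tilde A\|_2\le\gamma$ and $\|\tilde A\|_F\le\Lambda$. Then it fails with probability at most $\delta/2$, and otherwise returns $B$ with $\|A-B\|_2\le4\gamma$.*

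*Proof:* Sample is called only when $\langle\tilde A,Z_t\rangle>2\gamma$, and then $\langle A,Z_t\rangle>\gamma$ by (1). Lemma 2 and a union bound over the rounds give the failure probability.

Assume that no round fails. If some $W_t=0$, then $\|\tilde A-B_t\|_2\le2\gamma$ and we are done. Otherwise let $P_t=\tilde A-B_t-W_t$. Since $\|B_t\|_F\le\Lambda$, the definition of $S_{2\gamma}$ gives

$$
\|P_t\|_2\le2\gamma,\qquad \|P_t\|_F\le2\Lambda,\qquad\langle P_t,Z_t\rangle=2\gamma.
$$

Both ways of choosing $G_t$ give $\langle\tilde A-G_t,Z_t\rangle\le2\gamma$; for the second, note that $\langle\tilde A,Z_t\rangle\le1+\gamma\le2$. Thus $\Delta_t=\tilde A-G_t-P_t$ satisfies $\langle\Delta_t,W_t\rangle\le0$ and $\|\Delta_t\|_F\le4\Lambda$. Moreover,

$$
(t+1)(\tilde A-B_{t+1}-P_t)=tW_t+\Delta_t .
$$

By the distance property of Section 2.1,

$$
(t+1)^2\|W_{t+1}\|_F^2\le\|tW_t+\Delta_t\|_F^2\le t^2\|W_t\|_F^2+16\Lambda^2,
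$$

where $W_T$ denotes $S_{2\gamma}(\tilde A-B_T)$. Since $\|W_1\|_F\le\Lambda$, we obtain $\|W_T\|_F\le4\Lambda/\sqrt T\le\gamma$. Hence $\|\tilde A-B_T\|_2\le3\gamma$. ∎

We can now prove the main result of this section.

**Theorem 2.** *Let $A\in\mathbb R^{m\times n}$ be nonzero and nonnegative, let $1\le s\le\mathrm{sr}(A)$, and let $0<\epsilon,\delta<1$. With probability at least $1-\delta$, the NonnegativeApproximation algorithm returns, in factored form, a matrix $B\ge0$ with*

$$
\|A-B\|_2\le\epsilon\|A\|_F/\sqrt s\qquad\text{and}\qquad\mathrm{rank}(B)\le(2s)^{O(1/\sqrt\epsilon)}.
$$

*It uses two passes and $(m+n)(2s)^{O(1/\sqrt\epsilon)}\mathrm{poly}(1/\delta)$ additional time and space.*

*Proof:* Normalize as in (2). With probability at least $1-\delta/2$ we have $\|A-\tilde A\|_2\le\gamma$. Either $\tilde A=A$ or $\mathrm{rank}(\tilde A)\le5s/\gamma^2$. In both cases, using $\sqrt s\le e^D$ and $1/\gamma\le e^D$,

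$$
\|\tilde A\|_F\le3\sqrt s/\gamma\le3e^{2D}\le\Lambda .
$$

Lemma 3 gives the error bound, and Section 3.2 gives the remaining claims. ∎

Taking $s=\mathrm{sr}(A)$ and $s=1$ gives the following corollary. The second choice requires no knowledge of $\|A\|_2$.

**Theorem 3.** *For all $s\ge1$ and $0<\epsilon<1$, we have $\rho(s,\epsilon)\le(2s)^{O(1/\sqrt\epsilon)}$. In addition, for every $A\ge0$ there is a $B\ge0$ of rank $2^{O(1/\sqrt\epsilon)}$ with $\|A-B\|_2\le\epsilon\|A\|_F$.*

## 4 The Lower Bounds

### 4.1 The Matrices

Let $d$ be a positive multiple of $16$, let $k\ge1$, and let $n=2^{dk}$. Index rows and columns by tuples $x=(x^1,\dots,x^k)$ and $y=(y^1,\dots,y^k)$ of vectors in $\{\pm1\}^d$. Put $t_i=x^i\cdot y^i$, which is an even integer. Let $A_{d,k}$ have entry $1$ where $t_1=\dots=t_k=0$, and entry $0$ elsewhere.

Let $\pi(t)$ be the probability that $d$ independent uniform signs sum to $t$. Every row and column of $A_{d,k}$ sums to $n\pi(0)^k$, and $\pi(0)\ge(2d)^{-1/2}$. Thus

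$$
\|A_{d,k}\|_2=n\pi(0)^k,\qquad\mathrm{sr}(A_{d,k})=\pi(0)^{-k}\le(2d)^{k/2}. \tag{6}
$$

A nonnegative approximation can be viewed as a probability distribution on pairs $(x,y)$. We show that spectral accuracy forces most of the $t_i$ to vanish under this distribution, and that no distribution of small rank can do this.

### 4.2 Analysis of the Rank

Lemma 4 constructs a bounded function that equals $1$ on orthogonal pairs, but whose matrix has very small spectral norm relative to its size. Lemma 5 will let us use it on many blocks at once.

**Lemma 4.** *There is a function $\psi:\mathbb Z\to[-1,1]$, supported on multiples of $4$, such that $\psi(0)=1$ and the $2^d\times2^d$ matrix $\Psi_{xy}=\psi(x\cdot y)$ satisfies $\|\Psi\|_2\le2^d\,2^{-3d/16}$.*

*Proof:* Write $d=16b$. Define

$$
\psi(4j)=(-1)^j\,\frac{\binom{2b}{b+j}}{\binom{2b}{b}}\cdot\frac{\pi(0)}{\pi(4j)}\qquad(|j|\le b),
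$$

and let $\psi$ vanish elsewhere. For $1\le j\le b$,

$$
\frac{\binom{2b}{b+j}}{\binom{2b}{b+j-1}}=1-\frac{2j-1}{b+j}\le1-\frac{2j-1}{2b},
$$

whereas

$$
\frac{\pi(4j)}{\pi(4j-4)}=\Big(1-\frac{4j-3}{8b+2j-1}\Big)\Big(1-\frac{4j-1}{8b+2j}\Big)\ge1-\frac{2j-1}{2b}.
$$

Since $\psi$ is even and $\psi(0)=1$, it follows that $|\psi|\le1$.

Let $f(z)=\psi(\sum_az_a)$. For a polynomial $\kappa$, the sum $\sum_t\pi(t)\psi(t)\kappa(t)$ is a multiple of a finite difference of $\kappa$ of order $2b$. It therefore vanishes if $\deg\kappa<2b$. By Section 2.3, $\hat f(S)=0$ for $|S|<2b$.

On the support of $f$ the number of negative coordinates is even, so $\hat f(S)=\hat f(S^c)$. Thus $\hat f(S)=0$ for $|S|>14b$ as well. For each remaining $S$, symmetry shows that at least $\binom{16b}{2b}\ge8^{2b}$ Fourier coefficients equal $\hat f(S)$. Parseval's identity then gives $|\hat f(S)|\le2^{-3b}$. ∎

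**Lemma 5.** *Let $w\in\{\pm1\}^k$ be random, with $\Pr[w_i=-1]\le1/100$ for each $i$. Then some set $S$ with $|S|>k/4$ satisfies*

$$\Big|\mathbf E\prod_{i\in S}w_i\Big|\ge e^{-k/32}/\sqrt{17}.$$

*Proof:* Each $w_i$ has entropy less than $1/16$, in natural units. Hence the entropy of $w$ satisfies $H(w)\le k/16$. By Parseval's identity and Jensen's inequality,

$$
2^{-k}\sum_S\Big(\mathbf E\prod_{i\in S}w_i\Big)^2=\sum_v\Pr[w=v]^2\ge e^{-H(w)}\ge e^{-k/16}.
$$

By Hoeffding's inequality, the sets with $|S|\le k/4$ contribute at most $e^{-k/8}$ to the left side. The lemma follows since $e^{-k/16}-e^{-k/8}\ge e^{-k/16}/17$ for $k\ge1$. ∎

The next theorem is our main lower bound.

**Theorem 4.** *Let $d$ be a positive multiple of $16$, let $k\ge1$, and let $A=A_{d,k}$. If $B\ge0$ and $\|A-B\|_2\le\|A\|_2/(26d^2)$, then*

$$\mathrm{rank}(B)\ge2^{dk/32}/5 .$$

*Proof:* Put $\eta=1/(26d^2)$ and divide both matrices by $\pi(0)^k$. Then $\|A\|_2=n$ and $\|A-B\|_2\le\eta n$. Let $\mathbf E_0$ denote the average over all $n^2$ entries, so that $\mathbf E_0A=1$. For any sign vectors $u$ and $v$,

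$$
\big|\mathbf E_0[(A-B)_{xy}\,u_xv_y]\big|\le\eta .
$$

The function $t_i^2=\sum_{a,b}(x^i_ax^i_b)(y^i_ay^i_b)$ is a sum of $d^2$ such products $u_xv_y$, and it vanishes on the support of $A$. Hence

$$
\mathbf E_0B\ge1-\eta,\qquad\mathbf E_0[B\,t_i^2]\le\eta d^2=1/26. \tag{7}
$$

Draw $(x,y)$ with probability proportional to $B_{xy}$. Given $(x,y)$, draw independent signs $w_i$ with means $\psi(t_i)$. If $t_i=0$ then $w_i=1$, and otherwise $t_i^2\ge4$. So, by (7),

$$
\Pr[w_i=-1]\le\frac1{104(1-\eta)}\le\frac1{100}.
$$

Let $S$ be the set given by Lemma 5, and let $Y_{xy}=\prod_{i\in S}\psi(t_i)$. The matrix $Y$ is a tensor product of $|S|$ copies of $\Psi$ and $k-|S|$ all-ones matrices. Lemma 4 thus gives $\|Y\|_2\le n\,2^{-3dk/64}$. By (1),

$$
\frac{e^{-k/32}}{\sqrt{17}}\le\Big|\mathbf E\prod_{i\in S}w_i\Big|=\frac{|\langle B,Y\rangle|}{n^2\,\mathbf E_0B}\le\mathrm{rank}(B)\,\frac{1+\eta}{1-\eta}\,2^{-3dk/64}.
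$$

Since $d\ge16$, we have $e^{k/32}\le2^{dk/64}$ and $\sqrt{17}\,(1+\eta)/(1-\eta)<5$. The theorem follows. ∎

Choosing $d$ and $k$ gives the bounds in Figure 1.

**Theorem 5.** *There are absolute constants $c,\epsilon_0>0$ such that the following hold for $0<\epsilon\le\epsilon_0$.*

1. *For all $s\ge\epsilon^{-1/4}$, we have $\rho(s,\epsilon)\ge s^{c/(\sqrt\epsilon\,\ln(1/\epsilon))}$.*
2. *There is a zero-one matrix $A$ such that every $B\ge0$ with $\|A-B\|_2\le\epsilon\|A\|_F$ has rank at least $2^{c\,\epsilon^{-4/9}}$.*

*Proof:* For the first claim, let $d$ be the largest multiple of $16$ with $26d^2\le1/\epsilon$, and let $k=\lfloor4\ln s/\ln(1/\epsilon)\rfloor\ge1$. Then $2d\le\epsilon^{-1/2}$, so (6) gives $\mathrm{sr}(A_{d,k})\le\epsilon^{-k/4}\le s$. Since $d=\Omega(\epsilon^{-1/2})$ and $k\ge2\ln s/\ln(1/\epsilon)$, Theorem 4 gives the claim.

For the second, let $k=1$ and let $d$ be the largest multiple of $16$ with $31d^{9/4}\le1/\epsilon$. By (6),

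$$
\epsilon\|A\|_F\le\epsilon(2d)^{1/4}\|A\|_2\le\|A\|_2/(26d^2),
$$

and Theorem 4 applies again. ∎

For $k=1$ the lower bound survives even if small negative entries are allowed. Let $B_-$ be the matrix with entries $(-B_{xy})_+$.

**Theorem 6.** *Let $A=A_{d,1}$, where $d$ is a positive multiple of $16$. If $B$ is a real matrix with $\mathrm{rank}(B)\le2^{3d/16}/4$ and $\|A-B\|_2\le\|A\|_2/(26d^2)$, then $\|B_-\|_F\ge\|A\|_2/d$.*

*Proof:* Normalize as in Theorem 4, and note that the derivation of (7) did not use $B\ge0$. The function $\phi(t)=\psi(t)-1+t^2/4$ satisfies $0\le\phi(t)\le t^2/4$ at every even integer $t$. By (1), (7) and Lemma 4,

$$
\mathbf E_0[B\,\phi(t_1)]\le\frac{1+\eta}4-(1-\eta)+\frac1{104}\le-\frac12 .
$$

Hence $\mathbf E_0[B_-\phi(t_1)]\ge1/2$. Since $\mathbf E_0t_1^4\le3d^2$, we have $\mathbf E_0\phi(t_1)^2\le d^2/4$. The Cauchy–Schwarz inequality gives $\|B_-\|_F\ge n/d$. ∎

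Thus, at relative error $\epsilon=1/(26d^2)$, the negative part has relative size $\Omega(\sqrt\epsilon)$ unless the rank is exponential in $1/\sqrt\epsilon$.

### 4.3 Analysis of Nonnegative CUR Decompositions

The matrix $B$ of Section 3 is computed from $C$, $U$ and $R$, but its columns need not lie in the span of $C$. Our last theorem shows that one must leave the form $CUR$, even for a matrix that is very close to a nonnegative matrix of rank two.

**Theorem 7.** *For every $n=4N\ge16$ there is an $n\times n$ zero-one matrix $A$ with the following property. If $C$ and $R$ each consist of at most $n/8$ columns and rows of $A$, respectively, and $U$ is any real matrix with $CUR\ge0$, then $\|A-CUR\|_2\ge\|A\|_F/16$.*

*Proof:* Let $\mathbf 1$ be the all-ones vector of length $N$, and let

$$
A=\begin{pmatrix}H&I_{2N}\\ I_{2N}&0\end{pmatrix},\qquad H=K\otimes\mathbf 1\mathbf 1^T,\qquad K=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
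$$

Then $\|A\|_F^2=3N^2+4N\le4N^2$. Rescalings and repetitions can be absorbed into $U$. So let $J$ and $I$ be the sets of chosen columns and rows, and let $J_1$ and $I_1$ be their intersections with $\{1,\dots,2N\}$. For $j\in J_1$ and $i\in I_1$, the identity blocks give

$$
U_{ji}=(CUR)_{2N+j,\,2N+i}\ge0 .
$$

Call a row $a\le2N$ free if $2N+a\notin J$, and a column $b\le2N$ free if $2N+b\notin I$. Each half of $\{1,\dots,2N\}$ contains at least $N/2$ free rows and at least $N/2$ free columns. For free $a$ and $b$,

$$
(CUR)_{ab}=\sum_{j\in J_1,\,i\in I_1}H_{aj}U_{ji}H_{ib}.
$$

This value depends only on the halves $\alpha,\beta\in\{1,2\}$ that contain $a$ and $b$; call it $L_{\alpha\beta}$. Then

$$
L_{11}-L_{12}-L_{21}+L_{22}=\sum_{j\in J_1,\,i\in I_1}(H_{1,j}-H_{2N,j})\,U_{ji}\,(H_{i,1}-H_{i,2N})\ge0,
$$

since every factor is nonnegative. The same combination of the entries of $K$ equals $-1$. Hence $|L_{\alpha\beta}-K_{\alpha\beta}|\ge1/4$ for some $\alpha,\beta$.

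So $A-CUR$ has a constant submatrix, with at least $N/2$ rows and $N/2$ columns, whose entries have magnitude at least $1/4$. Therefore $\|A-CUR\|_2\ge N/8\ge\|A\|_F/16$. ∎

## 5 Discussion and Conclusion

Without a sign constraint, the rank bound $s/\epsilon^2$ depends on the accuracy and the stable rank only through the ratio of the permitted error to $\|A\|_F$. With the constraint, the two parameters play different roles. The stable rank is the base of the bound, and the accuracy determines the exponent. For $s\ge\epsilon^{-1/4}$, Theorems 3 and 5 identify this exponent as $\epsilon^{-1/2+o(1)}$ as $\epsilon\to0$.

We have not removed the factor $\log(1/\epsilon)$ between these two theorems. Nor have we determined the exponent, between $4/9$ and $1/2$, for error $\epsilon\|A\|_F$. In our lower bounds both losses have the same source: two random sign vectors are orthogonal with probability only of order $d^{-1/2}$. A matrix of bounded stable rank that, like $A_{d,1}$, required rank $2^{\Omega(d)}$ at relative error of order $d^{-2}$ would show that the Frobenius exponent is $1/2$. We do not know whether such a matrix exists.

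## References

[1] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[2] C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. *SIAM J. Comput.* 46, 2017.

[3] D. Conlon and J. Fox. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.* 22, 2012.

[4] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices III: Computing a compressed approximate matrix decomposition. *SIAM J. Comput.* 36, 2006.

[5] J. Fox, L. M. Lovász, and Y. Zhao. A fast new algorithm for weak graph regularity. arXiv:1801.05037, 2018.

[6] P. Frankl and V. Rödl. Forbidden intersections. *Trans. Amer. Math. Soc.* 300, 1987.

[7] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[8] P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

[9] M. Laurent and L. Slot. Near-optimal analysis of Lasserre's univariate measure-based bounds for multivariate polynomial optimization. *Math. Program.* 188, 2021.

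[10] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[11] T. Lee, A. Shraibman, and R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[12] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.

[13] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67, 2003.

[14] M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *J. ACM* 54, 2007.

[15] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.

[16] G.-J. Song and M. K. Ng. Nonnegative low rank matrix approximation for nonnegative matrices. *Appl. Math. Lett.* 105, 2020.

[17] E. Viola and A. Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. *Theory of Computing* 4, 2008.
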